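# The price of acyclicity in misinformation restriction with a time constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** In the maximizing misinformation restriction (MMR) problem, nodes are removed from a linear threshold network to reduce the spread from a source within $d$ hops. Scalable heuristics such as PR-DAG first replace the network by an acyclic subnetwork (DAG). We bound what this step must lose, however the DAG is chosen. We construct unit-cost instances on which every algorithm that ranks nodes by their benefit in a DAG, and keeps the paths of weight one, has approximation ratio $O(\sqrt d\,(1-1/\sqrt e)^d)$. We also construct networks in which every DAG keeps only an $O(\sqrt d\,(1-1/e)^d)$ fraction of the $d$-hop influence. We then prove converses, in which all paths of the DAG are counted. Every network, with arbitrary weights, has a DAG keeping a $(1-1/e)^d$ fraction of the influence. The benefit of any given set can be kept to a fraction $0.316^d$ in general, and to a fraction $\Omega((1-1/\sqrt e)^d)$ when each $d$-hop path through the set spans bounded total edge weight.

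**Keywords** Social networks · Misinformation · Linear threshold model · Acyclic subgraph · Lower bound

## 1 Introduction

False information can reach many users of an online social network within a few steps, and a platform can suspend only a few accounts in response. Pham et al. (2018) formalized this situation as the MMR problem: in the linear threshold (LT) model with a limit of $d$ hops, remove nodes of bounded total cost so as to save as many users as possible. They proved that the objective is submodular but #P-hard to evaluate. For large networks they proposed PR-DAG, which extracts a DAG and ranks the nodes by their effect in it.

PR-DAG performs close to the greedy algorithm in their experiments, but it has no guarantee. Its extraction rule is simple, so one may hope that a better rule would give one. In this paper we ask how much *any* rule can achieve. Throughout,
$$\alpha=1-1/e\approx0.632,\qquad \beta=1-1/\sqrt e\approx0.393 .$$
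Our contributions are the following.

- We construct networks in which every DAG keeps an $O(\sqrt d\,\alpha^d)$ fraction of the $d$-hop influence (Theorem 1).
- We show that the MMR objective is more fragile than the influence. Every DAG-based algorithm, in the sense of Definition 1, has approximation ratio $O(\sqrt d\,\beta^d)$ (Theorem 2). This holds with unit costs, budget one and the usual weights $1/\text{in-degree}$. The algorithm may take unlimited time and use a different DAG for each candidate.
- We prove that every LT network has a DAG whose total influence is at least that of the network with all weights multiplied by $\alpha$ (Theorem 3 and Corollary 1). The weights need not be small, and short cycles are allowed. Hence Theorem 1 is tight up to the factor $O(\sqrt d)$. For geometrically distributed deadlines we obtain the exact trade-off (Corollary 2).
- We prove that the base $\beta$ is optimal for preserving the benefit of a set, provided each $d$-hop path through the set spans bounded total edge weight (Theorem 4). Without this condition we place the optimal base between $\alpha/2>0.316$ and $\beta$.

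The examples are valid whether or not the hop limit is enforced inside the DAG. The converses are existence results, and they do not impose a hard hop limit on the DAG.

### 1.1 Related work

Kempe et al. (2003) gave the live-edge description of the LT model, and Khalil et al. (2014) used it to prove that the spread is supermodular under edge deletion. Chen et al. (2010) showed that LT influence is #P-hard to compute in general but computable in linear time on DAGs. Their LDAG heuristic builds a local DAG for each node, and they proved that choosing the best local DAG is NP-hard. Nguyen and Zheng (2013) extracted DAGs from maximum influence paths in the independent cascade model, and PR-DAG adapts this approach to MMR.

Goyal et al. (2011) expressed LT influence as a sum over simple paths and observed that a single DAG misses some of them. Liu and Tao (2026) proved that LT influence maximization remains APX-hard on DAGs. These works do not determine how far the best DAG can fall short of the network. The only general guarantee we know from earlier work is the fraction $1/d!$ given by a uniformly random ordering, as in Alon et al. (1995).

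We borrow two tools. The first is loop erasure with its determinant formula (see Lawler and Limic 2010, Chap. 9). The second is random colouring (Alon et al. 1995).

### 1.2 Organization

Section 2 gives the model and defines DAG-based algorithms. Section 3 presents the examples, and Sect. 4 the converses. Section 5 concludes. Two lemmas are proved in the Appendix.

## 2 Model and problem definitions

Table 1 lists the main notation.

**Table 1** Symbols

| Symbol | Meaning |
|---|---|
| $I$, $V$ | The source, and the set of all other nodes |
| $\mathsf P(H,v)$ | The simple paths from $I$ to $v$ in $H$ |
| $\lvert P\rvert$, $w(P)$ | The number of edges of $P$, and the product of their weights |
| $f_d^H(v)$ | Probability that $v$ is activated within $d$ hops in $H$ |
| $\sigma_d^H$ | Influence within $d$ hops in $H$, not counting $I$ |
| $h_d^H(A)$ | Benefit (reduction of influence) of removing $A$ from $H$ |

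### 2.1 Diffusion model

A network $G$ is a directed graph on $V\cup\{I\}$ with nonnegative weights satisfying $\sum_u w(u,v)\le1$ for each $v\in V$. No edge enters $I$. Several sources can be merged into one (Pham et al. 2018, Proposition 1).

In the live-edge form of the model, each node $v$ independently selects at most one incoming edge, taking $(u,v)$ with probability $w(u,v)$. A node is active within $d$ hops if a path of at most $d$ selected edges leads to it from $I$.

A *subnetwork* $H$ is obtained by deleting edges and keeping the other weights. A *DAG of $G$* is an acyclic subnetwork. Unless stated otherwise, paths are simple, start at $I$ and have at least one edge. At most one path to a given node is selected, so
$$f_d^H(v)=\sum_{P\in\mathsf P(H,v),\ |P|\le d}w(P),\qquad \sigma_d^H=\sum_{v\in V}f_d^H(v),\qquad h_d^H(A)=\sum_{\substack{P\subseteq H,\ |P|\le d\\ P\cap A\neq\emptyset}}w(P).\tag{1}$$
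We omit the superscript when $H=G$, and we omit $d$ when there is no hop limit.

### 2.2 Problem definition

Given node costs and a budget $L$, MMR asks for a set $A\subseteq V$ of cost at most $L$ that maximizes $h_d(A)$. Our lower bound needs only unit costs and $L=1$.

**Definition 1** An algorithm is *DAG-based* if it acts as follows for unit costs and $L=1$. For each node $u$ it chooses a DAG $D_u$ of $G$ containing every path of weight 1 with at most $d$ edges. It gives $u$ the score $h^{D_u}(\{u\})$ or $h_d^{D_u}(\{u\})$, and it removes a node of highest score.

The paths of weight 1 form a tree, along which propagation is certain. Some requirement of this kind is needed, since otherwise an algorithm could force any answer by giving the other nodes empty DAGs.

PR-DAG is DAG-based. Its score, the propagation role $f_{in}(u)f_{out}(u)$, is the total weight of paths from $I$ to $u$ times the total weight of paths starting at $u$. In a DAG $D$ this product equals $h^D(\{u\})$.

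## 3 Lower bounds

Both examples use a *tower* with parameters $n_0,K,m$. It has layers $V_0,\dots,V_m$ of sizes $n_j=n_0K^j$. For $j\ge1$, each node of $V_j$ receives an edge from every node of $V_{j-1}$ and from every other node of $V_j$. These edges have weight
$$w_j=\frac1{n_{j-1}+n_j-1}\le\frac1{n_j},$$
the reciprocal of the in-degree. An *$\ell$-segment* of $V_j$ is a sequence of $\ell$ distinct nodes of $V_j$. We give it weight $w_j^\ell$, which accounts for the edges entering its nodes.

**Lemma 1** *Let $j\ge1$.*

*(a) If $\ell\le d\le K$, the $\ell$-segments of $V_j$ have total weight at least $\left(\frac{K-d}{K+1}\right)^\ell$.*

*(b) If $D$ is acyclic and $U\subseteq V_j$ has $tn_j$ nodes, the $\ell$-segments in $U$ that follow edges of $D$ have total weight at most $t^\ell/\ell!$.*

*Proof* For (a), there are at least $(n_j-d)^\ell$ segments, and $(n_j-d)w_j\ge (K-d)/(K+1)$. For (b), $D$ traverses a given set of $\ell$ nodes in at most one order. The total weight is therefore at most $\binom{tn_j}{\ell}n_j^{-\ell}\le t^\ell/\ell!$. □

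In this section $K=2d(d+1)$, so that $\left(\frac{K-d}{K+1}\right)^d\ge\frac12$ by Bernoulli's inequality. We also use the following consequence of Stirling's formula. For fixed $p\in(0,1)$, $n\ge1$, and $0\le k\le n$ with $|k-pn|\le2$,
$$\binom nk p^k(1-p)^{n-k}=\Omega(n^{-1/2}).\tag{2}$$

### 3.1 Influence

**Theorem 1** *For every $d\ge2$ there is a network with weights $1/\text{in-degree}$ in which every DAG $D$ satisfies $\sigma^D= O(\sqrt d\,\alpha^d)\,\sigma_d$.*

*Proof* Take the tower with $V_0=\{I\}$ and $m=\lceil d/e\rceil$. A path ending in $V_j$ consists of one segment from each of $V_1,\dots,V_j$.

There are $\binom dm$ choices of $m$ positive segment lengths with sum at most $d$. Lemma 1(a) therefore gives $\sigma_d\ge\frac12\binom dm$. Summing Lemma 1(b) over all lengths gives
$$\sigma^D\le\sum_{j=1}^m(e-1)^j\le3(e-1)^m.$$
Finally, (2) with $p=1/e$ says that $(e-1)^m/\binom dm=O(\sqrt d\,\alpha^d)$. □

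### 3.2 Misinformation restriction

The benefit of a node depends both on the paths that reach it and on the paths that leave it. We make these two families cross the same tower, so that a DAG has to divide every layer between them.

**Theorem 2** *For every $d\ge6$ there is a network with $d^{O(d)}$ nodes, weights $1/\text{in-degree}$, and a node $z$ such that:*

*(i) every DAG $D$ satisfies $h^D(\{z\})=O(\sqrt d\,\beta^d)\,h_d(\{z\})$;*

*(ii) with unit costs and $L=1$, every DAG-based algorithm obtains an $O(\sqrt d\,\beta^d)$ fraction of the optimal benefit.*

*Proof* Let $2m$ be the smallest even integer that is at least $(d-4)/\sqrt e$. Then $2\le2m\le d-4$.

*Construction.* Take the tower with $n_0=2B$, and split $V_0$ into two sets $R,R'$ of size $B$. Add the following:

- an edge from $I$ to each node of $R$;
- a node $z$, with edges from all of $V_m$ and edges to all of $R'$;
- $N$ *target* nodes, each with edges from all of $V_m$;
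- a node $y$, with an edge from $I$ and edges to $\lceil2T\rceil$ new leaves.

All weights are reciprocals of in-degrees. The parameters are tied together by
$$Z=\frac{NB^2}{n_m^2}=\frac N{4K^{2m}},\qquad T=Z(\sqrt e-1)^{2m}.$$
The ratio $T/N$ depends only on $d$. First choose $B$ so that $2(K+1)/B\le T/N$. Then choose $N$ so that $T\ge n'$, where $n'=1+\sum_{j=0}^m n_j$. Both $B$ and $N$ can be taken to be $d^{O(d)}$.

*The benefit of $z$ in $G$.* A path through $z$ to a target visits, in order, a node of $R$, one segment of each of $V_1,\dots,V_m$, the node $z$, a node of $R'$, a second segment of each of these layers, and the target. Its length is 4 plus the sum of the $2m$ segment lengths.

The choices and weights outside the segments contribute the factor $Z$. Two disjoint segments of lengths $\ell,\ell'$ in one layer correspond to one $(\ell+\ell')$-segment. Hence Lemma 1(a) gives
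$$h_d(\{z\})\ge\frac Z2\binom{d-4}{2m}.\tag{3}$$

*The benefit of $z$ in a DAG.* Fix a topological order of $D$, and let $t_jn_j$ nodes of $V_j$ precede $z$. The first segment in $V_j$ must use these nodes, and the second must use the others. By Lemma 1(b), the paths of $D$ through $z$ to targets have total weight at most
$$Z\prod_{j=1}^m(e^{t_j}-1)(e^{1-t_j}-1)\le T,$$
because $(e^t-1)(e^{1-t}-1)=e+1-e^t-e^{1-t}\le(\sqrt e-1)^2$. The other paths through $z$ end at $z$ or in the tower. Activation probabilities are at most 1, so these paths contribute at most $n'\le T$. Thus
$$h^D(\{z\})\le2T.\tag{4}$$

*The other nodes.* Let $u$ be a node of the tower. Start a walk at a target, and move repeatedly to a uniformly random in-neighbour until $I$ is reached. The total weight of the paths through $u$ to this target is at most the probability that the walk visits $u$.

In each descent of the tower, the walk spends at most $K+1$ steps in each layer in expectation. Each descent is the last with probability $1/2$. The node $u$ belongs to a class of at least $B$ interchangeable nodes of its layer. So $u$ is visited with probability at most $2(K+1)/B$, and
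$$h^D(\{u\})\le h(\{u\})\le 2(K+1)N/B+n'\le2T.$$
Each target and each leaf has benefit at most 1.

*Conclusion.* The paths through $y$ have weight 1 and at most two edges. So the score of $y$ and its true benefit both equal $1+\lceil2T\rceil$, which lies in $(2T,3T]$. Every DAG-based algorithm therefore removes $y$. By (3), and by (2) with $p=1/\sqrt e$,
$$\frac{T}{h_d(\{z\})}\le\frac{2(\sqrt e-1)^{2m}}{\binom{d-4}{2m}}=O(\sqrt d\,\beta^d).$$
This proves (ii), and together with (4) it proves (i). □

*Remark* The particular rule of PR-DAG has no guarantee in terms of $d$ alone. Let $I$ point to $a_1,\dots,a_k$ with weight 1. Let a node $z$ receive weight $1/(k+2)$ from each $a_i$ and weight $2/(k+2)$ from $I$. Using edges of weight 1, attach $k$ leaves to $z$, and attach to $I$ a node $y$ with two leaves.

The maximum influence path to $z$ is the direct edge. PR-DAG thus puts $z$ at the same depth as the $a_i$ and discards the edges $(a_i,z)$. It scores $z$ below 2 and removes $y$, whose benefit is 3, although $h_3(\{z\})=k+1$.

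## 4 DAG construction

An ordering of $V$, with $I$ placed first, defines the DAG of its forward edges. We now construct random orderings that match the examples. Let
$$\varphi(r)=\int_0^1e^{-rt}\,dt=\frac{1-e^{-r}}r,$$
so that $\varphi(0)=1$, $\varphi(1/2)=2\beta$ and $\varphi(1)=\alpha$. Products over a path or walk run over its nodes other than $I$, with multiplicity.

### 4.1 Preserving influence

**Theorem 3** *Suppose that $\sum_{u\in V}w(u,v)\le r_v\le1$ for every $v\in V$. The edges leaving $I$ may have arbitrary nonnegative weights, with $f$ defined by (1). Then there is a random ordering whose DAG $D$ satisfies, for every $v\in V$,*
$$\mathbb E\,f^D(v)\ \ge\sum_{P\in\mathsf P(G,v)}w(P)\prod_{u\in P}\varphi(r_u).$$

We give the nodes independent random labels and sort them in decreasing order. If a walk could draw a fresh label at every visit to a node, a short integral inequality would suffice (Lemma 3). In fact each node has a single label, so walks with loops are unavailable. We show that the label mass needed to compensate for them (Lemma 4) is covered by the slack from counting only simple paths on the right-hand side (Lemma 2).

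We may discard nodes that are not reachable from $I$ along edges of positive weight. We may also assume $r_v>0$, since the general case follows by taking a limit of distributions on the finitely many orderings. Put
$$q(u,v)=w(u,v)/r_v,\qquad a_v=1-e^{-r_v}\le\alpha.$$
Then $\sum_{u\in V}q(u,v)\le1$. Writing $q(W)$ for the product of $q$ along a walk $W$, we have
$$w(P)\prod_{u\in P}\varphi(r_u)=q(P)\prod_{u\in P}a_u.$$

*Node factors.* For $s\in\prod_v[a_v/e,a_v]$, define a matrix $M$ on $V\times V$ and numbers $\eta_v$ by
$$M(u,v)=q(u,v)s_v,\qquad \eta_v=\sum_{j\ge1}\frac{M^j(v,v)}j .$$
The column sums of $M$ are at most $\alpha$. So $\eta_v$ is continuous in $s$, and $0\le\eta_v\le-\ln(1-\alpha)=1$. The map $s\mapsto(a_ve^{-\eta_v})_v$ therefore sends the box to itself. By Brouwer's theorem we can fix $s$ with
$$s_v=a_ve^{-\eta_v}\quad\text{for all }v.\tag{5}$$
Let $p_v$ be the sum of $q(W)\prod_{u\in W}s_u$ over all walks $W$ from $I$ to $v$. It is finite and positive, and
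$$\frac{p_v}{s_v}=q(I,v)+\sum_{u\in V}q(u,v)p_u.\tag{6}$$

*Loop erasure.* Given a walk from $I$, let $v_1$ be its first node in $V$, and let $C_1$ be the closed walk from there to the last visit of $v_1$. Let $v_2$ be the next node, let $C_2$ run from there to the last visit of $v_2$, and so on. This decomposes the walk uniquely into a path $(I,v_1,\dots,v_\ell)$ and possibly trivial closed walks $C_i$ at $v_i$, where $C_i$ avoids $v_1,\dots,v_{i-1}$. Every such choice of path and closed walks occurs.

**Lemma 2** *For every $v$, we have $p_v\ge\sum_{P\in\mathsf P(G,v)}q(P)\prod_{u\in P}a_u$.*

*Label measures.* Let $\mu_v$ be the measure on $(0,p_v)$ with density
$$\frac{1}{p_v/s_v-c}.$$
Its total mass is $-\ln(1-s_v)$. For a walk $W$ whose nodes in $V$ are $u_1,\dots,u_\ell$, let $\mu(W)$ be the measure of $\{c_1>\dots>c_\ell\}$ under $\mu_{u_1}\times\dots\times\mu_{u_\ell}$. Every visit has its own coordinate. In particular, a closed walk with $j$ edges has $j+1$ coordinates.

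**Lemma 3** *For every $v$, we have $\sum_Wq(W)\mu(W)\ge p_v$, where $W$ ranges over the walks from $I$ to $v$.*

*Proof* For $c\ge0$, let $Y_v(c)$ be the same sum with the extra condition that the last label exceeds $c$. For $c<p_v$,
$$Y_v(c)=\int_c^{p_v}\frac{q(I,v)+\sum_{u\in V}q(u,v)Y_u(t)}{p_v/s_v-t}\,dt.$$
Let $p^*=\max_vp_v$ and $\Delta(c)=\max_v\,(p_v-c-Y_v(c))_+$, so that $0\le\Delta\le p^*$. By (6) and $\sum_{u\in V}q(u,v)\le1$, the numerator is at least $p_v/s_v-t-\Delta(t)$.

If $\Lambda$ is an upper bound on all the densities, it follows that
$$\Delta(c)\le\Lambda\int_c^{p^*}\Delta(t)\,dt\qquad(0\le c\le p^*).$$
Iterating gives $\Delta(c)\le p^*(\Lambda p^*)^k/k!$ for every $k$. So $\Delta=0$, and $Y_v(0)\ge p_v$. □

**Lemma 4** *Every closed walk $C=(u_0,\dots,u_j)$ with $u_0=u_j=v$ and $j\ge1$ satisfies*
$$\mu(C)\le\frac{s_v}{1-s_v}\cdot\frac1j\prod_{i=1}^js_{u_i}.$$

Lemmas 2 and 4 are proved in the Appendix.

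*Proof of Theorem 3* For a closed walk $C$ at $v$, restrict its product measure to decreasing labels, and let $\mu_C$ be the marginal of the first label. For the trivial walk this is $\mu_v$. Put
$$\mu'_v=\sum_Cq(C)\mu_C,$$
summing over all closed walks at $v$, including the trivial one. By Lemma 4 and the definition of $\eta_v$, the total mass of $\mu'_v$ is at most
$$-\ln(1-s_v)+\frac{s_v}{1-s_v}\,\eta_v\ \le\ -\ln(1-s_ve^{\eta_v})\ =\ r_v .$$
The inequality holds because $t\mapsto-\ln(1-s_ve^t)$ is convex, and the equality is (5).

Draw the label of each node $v$ independently from $\mu'_v$, normalized to a probability measure. This measure has no atoms, and it is at least $\mu'_v/r_v$ on every set. Order the nodes by decreasing label. A path $P=(I,v_1,\dots,v_\ell)$ then satisfies
$$w(P)\Pr[P\subseteq D]\ \ge\ q(P)\,(\mu'_{v_1}\times\dots\times\mu'_{v_\ell})\{c_1>\dots>c_\ell\}.\tag{7}$$

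Suppose a walk $W$ decomposes into $P$ and $C_1,\dots,C_\ell$. If its labels decrease, then they decrease along each $C_i$, and the first labels of $C_1,\dots,C_\ell$ also decrease. Expanding each $\mu'_{v_i}$ thus shows that the right-hand side of (7) is at least the sum of $q(W)\mu(W)$ over the walks whose loop erasure is $P$.

Summing over $P\in\mathsf P(G,v)$ and applying Lemmas 3 and 2 completes the proof. □

**Corollary 1** *Every network has a DAG $D$ with $\sigma^D\ge\sum_P\alpha^{|P|}w(P)$. In particular, $\sigma^D\ge\alpha^d\sigma_d$ for all $d$ simultaneously.*

*Proof* Take $r_v=1$ in Theorem 3, sum over $v$, and choose an ordering that attains at least the expectation. □

Now let the hop limit be random, with $\Pr[d\ge\ell]=x^\ell$. The activation probability of $v$ in $H$ becomes
$$f^H(v;x)=\sum_{P\in\mathsf P(H,v)}x^{|P|}w(P).$$
For such deadlines, imposed on both the network and the DAG, the trade-off is exact.

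**Corollary 2** *For every network and every $x\in(0,1]$, some random DAG satisfies $\mathbb E f^D(v;x)\ge f(v;1-e^{-x})$ for all $v$. The value $1-e^{-x}$ cannot be increased, even if the right-hand side is multiplied by a positive constant.*

*Proof* Apply Theorem 3 to the weights $xw$ with $r_v=x$, and note that $x\varphi(x)=1-e^{-x}$.

For optimality, let $1-e^{-x}<\lambda<1$ and take a tower with $V_0=\{I\}$. By Lemma 1(b), every DAG has $\sum_{v\in V_m}f^D(v;x)\le(e^x-1)^m$. By Lemma 1(a), the lower limit of $\sum_{v\in V_m}f(v;\lambda)$ as $K\to\infty$ is at least $(\lambda/(1-\lambda))^m$. Since $\lambda/(1-\lambda)>e^x-1$, the ratio of the two sums is unbounded. □

### 4.2 Preserving benefit

Let $\tau(P)$ be the total weight of the edges of $G$ whose two ends are both non-source nodes of $P$. We call it the weight *spanned* by $P$.

**Theorem 4** *For every network and every $A\subseteq V$ there is a DAG $D$ with*
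$$h^D(A)\ \ge\sum_{P:\ P\cap A\ne\emptyset}w(P)\,\max\left\{(\alpha/2)^{|P|},\ \beta^{|P|}e^{-\tau(P)/4}\right\}.$$
*In particular, $h^D(A)\ge(\alpha/2)^dh_d(A)$. If every path of at most $d$ edges that meets $A$ spans weight at most $\tau_0$, then $h^D(A)\ge e^{-\tau_0/4}\beta^dh_d(A)$.*

*Proof* Colour the nodes of $V$ red or blue, independently and uniformly. Let $r_v$ be the weight entering $v$ from nodes of its own colour. Let $X$ be the set of red nodes outside $A$, and let $Y$ be the set of blue nodes. Call a path meeting $A$ *well coloured* if its non-source nodes before its first node in $A$ are red and all its remaining nodes are blue.

Fix the colouring. Theorem 3, applied to the network induced by $X\cup\{I\}$, gives a random ordering of $X$. For $u\in X$, let $F(u)$ be the lower bound that the theorem gives on the expected weight of forward paths to $u$.

Next apply Theorem 3 to $Y$, with source weights
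$$b_v=w(I,v)+\sum_{u\in X}F(u)w(u,v)\quad(v\in A\cap Y),\qquad b_v=0\quad(v\in Y\setminus A).$$
Draw the two orderings independently. Place $X$ first, then $Y$, and then the remaining nodes.

A well-coloured forward path consists of a possibly empty forward path in $X$, followed by a forward path in $Y$ that starts in $A$. By independence,
$$\mathbb E\,[h^D(A)\mid\text{colouring}]\ \ge\sum_{P\text{ well coloured}}w(P)\prod_{v\in P}\varphi(r_v).\tag{8}$$

A path $P$ meeting $A$ is well coloured with probability $2^{-|P|}$. Condition on this event. The product in (8) is always at least $\alpha^{|P|}$.

The colours outside $P$ remain uniform, so $\sum_{v\in P}\mathbb E\,r_v\le(|P|+\tau(P))/2$. By its integral formula, $\varphi$ is log-convex, and $\ln\varphi$ has slope in $[-\frac12,0]$ on $[0,\infty)$. Using its tangent at $1/2$ and Jensen's inequality, we get
$$\mathbb E\prod_{v\in P}\varphi(r_v)\ \ge\ \exp\Big(\sum_{v\in P}\mathbb E\ln\varphi(r_v)\Big)\ \ge\ (2\beta)^{|P|}e^{-\tau(P)/4}.$$
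Average (8) over the colourings, and choose an outcome that attains at least the expectation. □

The example of Theorem 2 satisfies the last condition of Theorem 4 with $A=\{z\}$ and $\tau_0=2$. Indeed, a path through $z$ with at most $d$ edges spans at most one edge from $z$ to $R'$. It spans at most $d^2$ other edges, each of weight at most $1/K<1/d^2$.

Among instances with $\tau_0=2$, the worst-case value of $\max_Dh^D(A)/h_d(A)$ therefore lies between $e^{-1/2}\beta^d$ and $O(\sqrt d\,\beta^d)$.

## 5 Conclusion

No change to the extraction rule can turn PR-DAG into a DAG-based algorithm with a constant approximation ratio. When all paths of the DAG are counted, the worst-case loss per hop is exactly $1-1/e$ for influence. For the benefit of a set it is exactly $1-1/\sqrt e$ when paths span bounded weight.

Two questions remain open. The first is whether $1-1/\sqrt e$ is attainable for the benefit with unrestricted weights, where we obtain $(1-1/e)/2$. The second is whether the converses still hold when a hard limit of $d$ hops is also enforced inside the DAG.

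## Appendix

*Proof of Lemma 2* For $U\subseteq V$, let $M_U$ be the principal submatrix of $M$ on $U$, and let $\delta(U)=\det(\mathrm{Id}-M_U)$, with $\delta(\emptyset)=1$. The spectral radius of $M_U$ is less than 1, so
$$\ln\delta(U)=-\sum_{j\ge1}\frac{\operatorname{tr}M_U^j}{j}.$$

Fix $P=(I,v_1,\dots,v_\ell)$, and let $U_i=V\setminus\{v_1,\dots,v_{i-1}\}$. By Cramer's rule, the total $M$-weight of the closed walks at $v_i$ inside $U_i$ is
$$(\mathrm{Id}-M_{U_i})^{-1}(v_i,v_i)=\delta(U_{i+1})/\delta(U_i).$$
These ratios telescope. Hence the walks with loop erasure $P$ contribute
$$q(P)\prod_{u\in P}s_u\cdot\frac{\delta(V\setminus P)}{\delta(V)}$$
to $p_{v_\ell}$. For $u\notin P$ we have $M^j(u,u)\ge M_{V\setminus P}^j(u,u)$, and so
$$\ln\frac{\delta(V\setminus P)}{\delta(V)}=\sum_{j\ge1}\frac{\operatorname{tr}M^j-\operatorname{tr}M_{V\setminus P}^j}{j}\ \ge\ \sum_{u\in P}\eta_u .$$
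By (5), the contribution is at least $q(P)\prod_{u\in P}a_u$. Summing over $P$ proves the lemma. □

*Proof of Lemma 4* Rescale all labels so that $p_v=1$. For $p>0$, let $\nu_p$ be the probability measure on $(0,p)$ with density $\alpha/(p-\alpha c)$. Its mean is $p/(e-1)$. Since $s_u\le\alpha$, we have $\mu_u\le(s_u/\alpha)\nu_{p_u}$.

The mass $x=-\ln(1-s_v)$ of $\mu_v$ satisfies $x\le2\sinh(x/2)=s_v/\sqrt{1-s_v}$. Therefore
$$\mu(C)\le\frac{s_v^2}{1-s_v}\prod_{i=1}^{j-1}\frac{s_{u_i}}\alpha\cdot\Pr[c_0>\dots>c_j].$$
Here the $c_i$ are independent, $c_0$ and $c_j$ have law $\mu_v/x$, and every other $c_i$ has law $\nu_{p_{u_i}}$. It remains to prove
$$\Pr[c_0>\dots>c_j]\le\alpha^{j-1}/j.\tag{9}$$

Say that a function $F$ on $[0,\infty)$ has *size at most $S$* if $F(t)\le a(1-t/b)_+$ for some $a,b>0$ with $ab\le S$. We bound the sizes of the functions $F_i(t)=\Pr[c_0>\dots>c_i>t]$.

*The first label.* The density of $\nu_1$ divided by that of $c_0$ is proportional to $(1-s_vc)/(1-\alpha c)$, which is nondecreasing. So $\nu_1$ stochastically dominates $c_0$, and for $t\le1$,
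$$F_0(t)\le1+\ln(1-\alpha t)\le\tfrac32-\ln\tfrac32-\tfrac32\alpha t\le1.1-1.5\,\alpha t .$$
The second inequality uses the tangent to the logarithm at $2/3$. Since $F_0$ vanishes for $t\ge1$, its size is at most $1.21/(1.5\alpha)<1.28$.

*The intermediate labels.* We claim that passing from $F$ to $\tilde F(t)=\int_t^\infty F\,d\nu_p$ multiplies the bound on the size by at most $(e-1)/4$, for every $p$. By scaling, assume $F(t)=(1-t)_+$. If $p>1$, then $\nu_p\le\nu_1$ on $(0,1)$, so we may also assume $p\le1$. Then $\tilde F$ vanishes for $t\ge p$. For $t<p$,
$$\tilde F(t)=\int_t^pg(c)\,dc,\qquad g(c)=\frac{\alpha(1-c)}{p-\alpha c}.$$
The derivative of $g$ has the sign of $\alpha-p$, which gives two cases.

- If $p\le\alpha$, then $\tilde F(t)\le(p-t)g(p)=(e-1)(1-p)(1-t/p)$. The size is at most $(e-1)p(1-p)\le(e-1)/4$.
- If $p>\alpha$, then $\tilde F(t)\le(1-t/p)\int_0^pg=\left(1-\frac p{e-1}\right)(1-t/p)$. The size is at most $p\left(1-\frac p{e-1}\right)\le(e-1)/4$.

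This proves the claim. So $F_{j-1}$ has size at most $1.28\,((e-1)/4)^{j-1}$.

*The last label.* The density of $c_j$ is nondecreasing on $(0,1)$, and $F_{j-1}$ is nonincreasing. A function of size at most $S$ has integral at most $S/2$. By Chebyshev's integral inequality and $e-1=e\alpha$,
$$\Pr[c_0>\dots>c_j]=\mathbb E\,F_{j-1}(c_j)\le\int_0^1F_{j-1}(t)\,dt\le0.64\,(e/4)^{j-1}\alpha^{j-1}.$$
The sequence $j(e/4)^{j-1}$ is largest at $j=3$, where it equals $3e^2/16<1.39$. As $0.64\cdot1.39<1$, inequality (9) follows. □
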